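# How Far Can Long Options Reduce Value-at-Risk? The Sharp Small-Budget Frontier for Convex Path-Dependent Hedges

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Boudoukh, Richardson and Whitelaw found the European put that minimizes the Value-at-Risk (VaR) of a Black–Scholes asset. Up to a full hedge, its cost is proportional to the VaR reduction $\delta$. We enlarge the choice to all nonnegative payoffs that are convex in the price path, assuming that the drift is at least the risk-free rate. As $\delta\to0$, the least cost is asymptotic to $\kappa\,\delta\,(\ln 1/\delta)^{-1/4}$, with an explicit constant $\kappa$. The optimal European put can therefore be beaten by an unbounded factor without selling any option. A single put whose strike is set halfway to the horizon attains the constant. The matching lower bound rests on a sharp inequality for the probability that geometric Brownian motion falls outside a convex set of paths. We also bound the gain at every budget when the hedged position is nondecreasing in prices. In the original authors' example, that gain is less than 0.17% of the exposure.

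## 1 Introduction

An institution that insures an exposure by buying options must decide which contract to buy. Ahn, Boudoukh, Richardson and Whitelaw (1997, 1999), henceforth ABRW, settled the question for European puts on a lognormal asset when risk is measured by VaR. Until the exposure is fully covered, one strike is best at every budget. Each dollar of VaR reduction then has the same price, so the frontier between cost and VaR is a straight line.

Later work has varied the exposure, the dynamics and the risk measure while keeping the European put.[^1] In the parallel reinsurance problem, Cai, Tan, Weng and Zhang (2008) optimize over increasing convex functions of the loss and find that a fraction of a stop-loss contract suffices. If the shape of the payoff is unrestricted, the problem becomes the quantile hedging problem of Föllmer and Leukert (1999), and a reduction $\delta$ costs only $O(\delta^2)$. That hedge, however, withdraws its protection in the worst states, and it is not a long position in calls and puts.

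Between these cases lies the buyer of path-dependent options. Path dependence might seem useless here. Cox and Leland (2000) and Dybvig (1988) show that it is inefficient in this market for investors who care only about the distribution of terminal wealth. It is known to reappear under state-dependent constraints (Bernard, Rüschendorf and Vanduffel (2014)). We find that the requirement of a convex payoff also gives it a role, and we determine exactly how large that role is for small budgets. To our knowledge, neither the construction nor the lower bound below has appeared before.

We consider static hedges that are nonnegative convex functions of the price path, and we assume a nonnegative risk premium. There are three findings.

First, the frontier is not linear. A put with strike $aS_{\mathrm{mid}}-b$, where $S_{\mathrm{mid}}$ is the price halfway to the horizon, reduces VaR by a small amount $\delta$ at cost $(\kappa+o(1))\,\delta(\ln 1/\delta)^{-1/4}$.

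Second, no convex hedge improves on either the rate or the constant. This is the main result. It allows continuous monitoring and any number of contracts. To first order, one intermediate date is as good as the whole path.

Third, for the usual tail levels, the ABRW put can be strictly improved whenever its hedge ratio is below one. If the hedged position must be nondecreasing in prices, the improvement has an explicit ceiling, which is small in ABRW's example.

Section 2 sets up the problem. Section 3 states the results and derives the frontier from an inequality for convex sets. Section 4 gives numbers, and Section 5 concludes. The appendices prove the inequality and the fixed-budget results.

[^1]: See Deelstra, Vanmaele and Vyncke (2010) for baskets, bonds and other risk measures, Ramponi (2012) for regime-switching jump-diffusions, and Capiński (2014) for conditional VaR.

## 2 VaR Control with Convex Hedges

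### 2.1 The Exposure and the Hedges

The horizon is $\tau$, and $t\in[0,1]$ is the fraction of it that has elapsed. Under the physical measure $P$,

$$S_t=S_0\exp\big((\mu-\tfrac12\sigma^2)\tau t+sB_t\big),\qquad s=\sigma\sqrt\tau,$$

where $B$ is a standard Brownian motion. Write $B_t=tZ+\beta_t$, where $Z=B_1$ and $\beta$ is an independent Brownian bridge. The risk-free rate is $r$, and **we assume throughout that $\mu\ge r$**. The pricing measure $Q$ is given by

$$\frac{dQ}{dP}=e^{-\lambda Z-\lambda^2/2},\qquad \lambda=\frac{(\mu-r)\sqrt\tau}{\sigma}\ge0.$$

Under $Q$, the variable $Z+\lambda$ is standard normal and $\beta$ is still an independent bridge.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix the VaR level $\alpha\in(0,1)$ and put $z=\Phi^{-1}(\alpha)$. Let $f$ be the $P$-density of $S_1$, and let

$$q=S_0\exp\big((\mu-\tfrac12\sigma^2)\tau+sz\big)$$

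be its $\alpha$-quantile. The unhedged VaR is $S_0-q$.

A *hedge* is a payment $G=g(S)$ at the horizon, where $g$ is a finite nonnegative Borel function on the cone $\mathcal C$ of positive continuous paths. It costs $e^{-r\tau}E^QG$. The hedge is *convex* if $g$ is convex. It is *quasiconvex* if every set $\{g<x\}$ is convex.

Convex hedges include all static long portfolios of European calls and puts expiring by the horizon, arithmetic Asian options, lookbacks, and options on calendar spreads. The larger quasiconvex class also contains, for example, a one-touch option. Knock-out options and dynamic trading are generally outside both classes.

### 2.2 The Cost of Reducing VaR

A hedge *reduces VaR by $\delta>0$* if

$$P(S_1+G<q+\delta)\le\alpha. \tag{1}$$

Let $C(\delta)$ be the infimum of the costs of convex hedges satisfying (1). As in ABRW (1997), the premium is accounted for separately.

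For comparisons with the European put we assume $z+\lambda<0$, which holds at the usual tail levels and horizons. The ABRW strike $X^*$ is characterized by their equation (5):

$$E^Q[S_1\mid S_1<X^*]=q. \tag{2}$$

Holding $h\le1$ of these puts reduces VaR by $\delta=h(X^*-q)$. By (2), the cost is

$$C_{\rm put}(\delta)=e^{-r\tau}Q(S_1<X^*)\,\delta. \tag{3}$$

We want to know how far $C(\delta)$ lies below this line.

## 3 Hedging VaR with Path-Dependent Options

### 3.1 The Small-Budget Frontier

**Theorem 1:** *Let $\mu\ge r$ and $\alpha\in(0,1)$. As $\delta\downarrow0$,*

$$C(\delta)\sim\frac{\kappa\,\delta}{(\ln(q/\delta))^{1/4}},\qquad \kappa=\frac{2^{1/4}}{\sqrt s}\exp\Big(-r\tau-\frac{(z+\lambda)^2}{2}\Big). \tag{4}$$

*This asymptotic cost is attained by one put of the form $(aS_{1/2}-b-S_1)^+$, with $a,b>0$ depending on $\delta$. The lower bound holds for all quasiconvex hedges.*

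In particular, $C_{\rm put}(\delta)/C(\delta)\to\infty$. For the proof, set

$$L_\delta=\sqrt{2\ln(q/\delta)},\qquad W(L)=\sqrt{\frac{4\pi}{sL}}.$$

The asymptotic cost in (4) equals $e^{-r\tau}\varphi(z+\lambda)W(L_\delta)\,\delta$.

### 3.2 The Construction

Let $v=q+\delta$ and $z_v=z+s^{-1}\ln(v/q)$. Put $U=Z-z_v$ and $\eta=2\beta_{1/2}$. Under both measures, $\eta$ is standard normal and independent of $U$. We have

$$S_1=ve^{sU},\qquad S_{1/2}=\sqrt{S_0v}\;e^{s(U+\eta)/2}.$$

For a number $L$ to be chosen, consider the convex hedge

$$G_L=\Big(2e^{-sL/2}\sqrt{v/S_0}\;S_{1/2}-v-S_1\Big)^+. \tag{5}$$

*The VaR.* The hedged value is

$$S_1+G_L=v\max\{e^{sU},\,2e^{s(U+\eta-L)/2}-1\}.$$

It is below $v$ exactly when $U<0$ and $U+\eta<L$. Thus (1) holds with equality if

$$\int_0^\infty\varphi(z_v-x)\,\Phi(-L-x)\,dx=\Phi(z_v)-\alpha. \tag{6}$$

The left side decreases continuously from $\Phi(z_v)$ to $0$ as $L$ runs over the real line. So (6) determines $L$, and $L\to\infty$ as $\delta\to0$.

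Substitute $x=y/L$. The ratio $L\Phi(-L-y/L)/\varphi(L)$ is at most $e^{-y}$ and converges to $e^{-y}$. Hence the left side of (6) is asymptotic to $\varphi(z)\varphi(L)/L^2$. The right side is asymptotic to $\varphi(z)\delta/(sq)$. Therefore

$$sq\,\varphi(L)/L^2\sim\delta,\qquad L\sim L_\delta. \tag{7}$$

*The cost.* Let $\ell(u)=(2/s)\ln\cosh(su/2)$. Then (5) can be written

$$G_L=v(1+e^{sU})\big(e^{s(\eta-L-\ell(U))/2}-1\big)^+. \tag{8}$$

Integrate over $\eta$ using $\varphi(L+y)\le\varphi(L)e^{-Ly}$. For $L>s/2$ this gives

$$E^QG_L\le\frac{sv\,\varphi(L)}{L(L-s/2)}\int_{-\infty}^{\infty}\frac{1+e^{su}}2\,\varphi(z_v+\lambda+u)\,e^{-L\ell(u)}\,du.$$

The function $\ell$ is even and increasing in $|u|$, and $\ell(u)=su^2/4+O(u^4)$. By Laplace's method, the integral is asymptotic to $\varphi(z+\lambda)W(L)$. Together with (7), this proves the upper bound in Theorem 1.

Equation (8) shows where the saving comes from. Given $S_1$, the midpoint price scales like $\sqrt{S_1}$, while the exercise threshold is affine in $S_1$. Exercise is therefore most likely when $S_1$ is near $v$. Although the contract is convex, its conditional expected payoff resembles a butterfly spread of width about $L^{-1/2}$, placed at the VaR threshold. The usual argument against path dependence would replace the contract by this conditional expectation, which is not a convex hedge.

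### 3.3 The Lower Bound

The next theorem says that no convex contract can produce a narrower butterfly.

**Theorem 2:** *For every $s>0$ and $\varepsilon\in(0,1)$ there are constants $D$ and $L_0$ with the following property. Let $A\subset\mathcal C$ be any convex Borel set, and let $p(\zeta)=P(S\notin A\mid Z=\zeta)$, defined by integrating over the bridge. Then for all $L\ge L_0$ and all real $\zeta_0$,*

$$\int_{|\zeta-\zeta_0|\le D/\sqrt L}p(\zeta)\,d\zeta\;\ge\;(1-\varepsilon)\sqrt{\frac{4\pi}{sL}}\,\Big(p(\zeta_0)-e^{-L^2/2}\Big). \tag{9}$$

The proof is in Appendix A. The constant $4\pi$ cannot be increased. Indeed, for $A=\{G_{L-1}=0\}$, equation (8) gives $p(z_v+u)\le p(z_v)e^{-(L-1)\ell(u)}$, and $p(z_v)=\Phi(1-L)$ is of larger order than $e^{-L^2/2}$.

**Proof of the lower bound in Theorem 1:** Let $G$ be a quasiconvex hedge satisfying (1), and let $v=q+\delta$. All error terms below are uniform in $G$. By (1),

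$$P(S_1<v\le S_1+G)\ge P(S_1<v)-\alpha=(1+o(1))f(q)\,\delta. \tag{10}$$

Take $L=L_\delta+1$, so that $e^{-L^2/2}=o(\delta)$. Write $p_x(\zeta)=P(G\ge x\mid Z=\zeta)$, and let $\zeta_x$ be the value of $Z$ at which $S_1=v-x$.

Fix $\varepsilon\in(0,1)$. By continuity there is $x_0\in(0,q/2)$ such that, for all small $\delta$ and all $0<x\le x_0$,

$$f(v-x)\le(1+\varepsilon)f(q),\qquad \varphi(\zeta+\lambda)\ge(1-\varepsilon)\varphi(z+\lambda)\ \text{ whenever }|\zeta-\zeta_x|\le D/\sqrt L.$$

Since $Q(G\ge x)=\int p_x(\zeta)\varphi(\zeta+\lambda)\,d\zeta$, Theorem 2 applied to $\{g<x\}$ gives

$$p_x(\zeta_x)\le\frac{Q(G\ge x)}{(1-\varepsilon)^2\varphi(z+\lambda)W(L)}+e^{-L^2/2}. \tag{11}$$

Split the event on the left of (10) according to the shortfall $v-S_1$. Shortfalls up to $x_0$ contribute

$$\int_0^{x_0}p_x(\zeta_x)f(v-x)\,dx\le\frac{(1+\varepsilon)f(q)\,E^QG}{(1-\varepsilon)^2\varphi(z+\lambda)W(L)}+o(\delta).$$

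For a larger shortfall we must have $G\ge x_0$ and, when $\delta$ is small, $Z<z+1$. Because $\lambda\ge0$, the density $dP/dQ$ is bounded on this event. By Markov's inequality, its probability is at most

$$e^{\lambda(z+1)+\lambda^2/2}\,E^QG/x_0.$$

This is negligible relative to $E^QG/W(L)$, since $W(L)\to0$. Comparison with (10) yields

$$E^QG\ge(1-o(1))\frac{(1-\varepsilon)^2}{1+\varepsilon}\,\varphi(z+\lambda)W(L_\delta)\,\delta.$$

As $\varepsilon$ is arbitrary, the bound follows. *Q.E.D.*

The same argument shows that the unbounded gain disappears if $G$ depends only on $S_1$, or if $S$ is an arithmetic Brownian motion with the same $\lambda$. In either case, for fixed $\beta$, the values of $Z$ with $G<x$ form an interval. Any point outside an interval starts a half-line outside it, so

$$Q(G\ge x)\ge\Phi(-|\zeta_x+\lambda|)\,p_x(\zeta_x).$$

Using this in place of (11) bounds the cost below by a constant multiple of $\delta$.

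### 3.4 Fixed Budgets

The following two results are not asymptotic. They are proved in Appendix B.

**Proposition 1:** *Suppose $z+\lambda<0$. Then $C(\delta)<C_{\rm put}(\delta)$ for every $\delta\in(0,X^*-q)$.*

The improving trade is again a put whose strike depends on $S_{1/2}$. It is found by applying Jensen's inequality to ABRW's own optimality condition (2).

Call a hedge *monotone* if $S_1+g(S)$ is nondecreasing in the price path. This extends the restriction $h\le1$. The put (5) is monotone, as is the hedge used for Proposition 1. So are floating-strike lookback puts and average-strike puts with hedge ratio at most one.

**Proposition 2:** *Suppose $z+\lambda<0$, and define $d$ and $\Delta$ by*

$$\frac{\varphi(d)}{\Phi(d)}=-(z+\lambda),\qquad \Delta=S_0e^{r\tau}\frac{\Phi(d-s)}{\Phi(d)}-q.$$

*If a monotone convex hedge costs $C$ and reduces VaR by $\delta$, then*

$$\delta\le\Delta+\frac{e^{r\tau}C}{\Phi(d)}. \tag{12}$$

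*Moreover, $\Phi(d)>Q(S_1<X^*)$. Hence, at any budget that buys at most one ABRW put, such a hedge improves on the put's VaR by at most $\Delta$.*

### 3.5 Comparative Statics

The exponent $1/4$ does not depend on the parameters. On the region where $\mu\ge r$ and $z+\lambda<0$, formula (4) shows that $\kappa$ increases with $\mu$ and $\alpha$ and decreases with $\sigma$ and $r$. For the horizon,

$$\frac{\partial\ln\kappa}{\partial\tau}=-r-\frac{1+2\lambda(z+\lambda)}{4\tau},$$

which can have either sign.

## 4 An Illustration

Take ABRW's parameters: $S_0=100$, $\mu=0.10$, $\sigma=0.15$, $r=0.05$, $\tau=1$ and $\alpha=2.5\%$. Then $q\approx81.44$ and $X^*\approx87.59$. The European put costs about $0.121$ per unit of VaR reduction.

In Proposition 2 we have $d\approx-1.126$, $\Phi(d)\approx0.1302$ and $\Delta\approx0.165$. This gives the following comparison.

| Budget | VaR with the ABRW put | Lower bound for monotone convex hedges |
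|---|---|---|
| 0.35 | 15.65 | 15.56 |
| 0.70 | 12.75 | 12.73 |

At these budgets the put is not optimal, but it is close to optimal among monotone convex hedges.

In Theorem 1 we have $\kappa\approx0.78$. The leading term in (4) falls below the line (3) only when $\ln(q/\delta)$ exceeds about $1700$. The unbounded improvement therefore describes the shape of the frontier at the origin and is not a practical trading opportunity. Its economic message comes from the lower bound. Access to every convex path-dependent contract saves only the fourth root of a logarithm, whereas unrestricted payoffs reduce the cost to $O(\delta^2)$.

## 5 Conclusion

With a nonnegative risk premium, the least cost of a small VaR reduction over static convex hedges is asymptotic to $\kappa\delta(\ln1/\delta)^{-1/4}$. The linear ABRW frontier does not survive path dependence, and a put with one strike reset captures the whole first-order improvement.

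The exact optimizer at a fixed budget remains open. So does a sharp fixed-budget bound without monotonicity. It would also be useful to know the counterpart of Theorem 2 when the hedge may refer to several correlated assets.

## Appendix

## A Proof of Theorem 2

We cut the path space into planes that are affine in prices and apply a two-dimensional inequality on each. Lemma 1 chooses the planes and supplies the sharp constant. Lemma 2 is the planar inequality.

Let $H$ be the space of absolutely continuous functions on $[0,1]$ that vanish at both endpoints and have a square-integrable derivative. Its inner product is $\langle k,l\rangle=\int_0^1k'l'$, and $\|k\|_\infty\le\|k\|$. We write $t$ for the identity function.

For $k\in H\cap C^2$ and a continuous $b$ vanishing at the endpoints, extend the pairing by $\langle b,k\rangle=-\int_0^1bk''$. Then $\langle\beta,k\rangle$ is centered normal with variance $\|k\|^2$. The Cameron–Martin formula (see Bogachev (1998)) states that, for $m\in H\cap C^2$ and Borel $\Psi\ge0$,

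$$E\,\Psi(\beta)=E\Big[\Psi(\beta+m)\,e^{-\langle\beta,m\rangle-\|m\|^2/2}\Big]. \tag{13}$$

### A.1 The Choice of Direction

**Lemma 1:** *For each $\varepsilon>0$ there are a nonzero finite-dimensional subspace $\mathcal E\subset H\cap C^2$ and a constant $K$ with the following property. For every unit vector $n\in\mathcal E$ there is $k\in\mathcal E$ such that*

$$\|k\|\le K,\qquad t-(t+k)^2\in\mathcal E,\qquad\langle n,k\rangle=0,\qquad\langle n,\,t-(t+k)^2\rangle\le\tfrac12+\varepsilon.$$

**Proof:** Let $\gamma=t(1-t)$, so that $\|\gamma\|=1/\sqrt3$. For each $x\in[0,1]$ we have $\gamma=T_x+\gamma_x^-+\gamma_x^+$, where

$$T_x=\min(t,x)-tx,\qquad\gamma_x^-=t(x-t)^+,\qquad\gamma_x^+=(1-t)(t-x)^+.$$

Here $\|T_x\|=\sqrt{x(1-x)}\le1/2$. The map $x\mapsto\gamma_x^-$ is continuous into $H$, with $\gamma_0^-=0$ and $\gamma_1^-=\gamma$. Choose a finite grid $0=x_0<\dots<x_J=1$ such that $\|\gamma^-_{x_j}-\gamma^-_{x_{j-1}}\|\le\varepsilon/3$ for all $j\ge1$.

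For each $j$, choose smooth functions $k_j^-$ and $k_j^+$, compactly supported in $(0,x_j)$ and $(x_j,1)$ respectively, such that

$$\|(k_j^\pm)^2-\gamma_{x_j}^\pm\|\le\varepsilon/6.$$

To obtain them, multiply $(\gamma_{x_j}^\pm)^{1/2}$ by a smooth cutoff that equals one except within distance $\rho$ of the ends of its interval and has derivative $O(1/\rho)$. The derivative of the error is then bounded independently of $\rho$ and supported on a set of length $2\rho$. So the error tends to zero in $H$ as $\rho\to0$. On an empty interval, take the zero function.

Let $\mathcal E$ be spanned by $\gamma$ and all the functions $k_j^\pm$, $tk_j^\pm$ and $(k_j^\pm)^2$.

Now let $n\in\mathcal E$ be a unit vector. If $\langle n,\gamma\rangle\le\frac12+\varepsilon$, take $k=0$. Otherwise,

$$\langle n,\gamma_x^-\rangle+\langle n,\gamma_x^+\rangle>\varepsilon\quad\text{for all }x.$$

Take the first $j$ with $\langle n,\gamma_{x_j}^-\rangle\ge\varepsilon/3$. It exists because $\gamma_1^-=\gamma$. By the choice of grid, $\langle n,\gamma_{x_j}^-\rangle<2\varepsilon/3$, and so $\langle n,\gamma_{x_j}^+\rangle>\varepsilon/3$. Hence $\langle n,(k_j^\pm)^2\rangle\ge\varepsilon/6$ for both signs.

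Choose $(c_-,c_+)$ on the circle $c_-^2+c_+^2=6/\varepsilon$ so that $k=c_-k_j^-+c_+k_j^+$ is orthogonal to $n$. Replacing $k$ by $-k$ if necessary, we may assume $\langle n,tk\rangle\ge0$. The two supports are disjoint, so $k^2\in\mathcal E$ and $\langle n,k^2\rangle\ge1$. Thus $t-(t+k)^2=\gamma-2tk-k^2$ lies in $\mathcal E$, and

$$\langle n,\gamma-2tk-k^2\rangle\le1/\sqrt3-1<0.$$

The functions $k$ obtained in this way form a bounded set. *Q.E.D.*

### A.2 A Planar Inequality

**Lemma 2:** *For each $\varepsilon\in(0,1)$ there is $T>0$ such that, for every $R>0$ and every convex set $F\subset\mathbb R^2$,*

$$\int_{-T}^{T}\!\int_0^{R+T}\mathbf 1\{(u,x-\tfrac{u^2}2)\notin F\}\,e^{-x}\,dx\,du\;\ge\;(1-\varepsilon)^2\sqrt{2\pi}\int_0^R\mathbf 1\{(0,x)\notin F\}\,e^{-x}\,dx.$$

**Proof:** Choose $T\ge\sqrt{2\pi}/\varepsilon$ so large that

$$\int_{-T/2}^{T/2}e^{-u^2/2}\,du-2Te^{-T}\ge(1-\varepsilon)\sqrt{2\pi}.$$

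Write $I$ for the double integral in the lemma and $\nu$ for the integral on its right side. If $F$ has no point with $u>0$, or no point with $u<0$, then $I\ge T\nu$ and we are done.

Otherwise the section of $F$ at $u=0$ is a nonempty interval. Let its endpoints be $a_-\le a_+$, which may be infinite. Then $\nu=\nu_-+\nu_+$, where $\nu_-$ comes from $x<a_-$ and $\nu_+$ from $x>a_+$. We bound $I$ in terms of each part.

1. Suppose $\nu_->0$. Then $a_-$ is finite, and by convexity $F$ lies on or above a line $y=a_-+bu$. On a half of $[-T,T]$ where $bu\ge0$, every point $(u,x-u^2/2)$ with $x<a_-$ is outside $F$. Hence $I\ge T\nu_-$.

2. Suppose $\nu_+>0$. Then $a=\max(a_+,0)$ satisfies $a\le R$ and $\nu_+\le e^{-a}$. The set $F$ lies on or below a line $y=a_++bu$. Therefore
$$I\ge e^{-a}\int_{-T}^T\Big(e^{-(bu+u^2/2)^+}-e^{-T}\Big)du.$$
For $l\ge0$, the set $\{u:bu+u^2/2\le l\}$ is an interval that contains $0$ and has length at least $2\sqrt{2l}$. Its intersection with $[-T,T]$ has length at least $\min(2\sqrt{2l},T)$. Integrating against $e^{-l}dl$ gives
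$$\int_{-T}^Te^{-(bu+u^2/2)^+}du\ge\int_{-T/2}^{T/2}e^{-u^2/2}\,du.$$
Hence $I\ge(1-\varepsilon)\sqrt{2\pi}\,\nu_+$.

Each bound is trivial when the corresponding $\nu_\pm$ is zero. Averaging the two bounds with weights $\varepsilon$ and $1-\varepsilon$ proves the lemma. *Q.E.D.*

### A.3 From Planes to Paths

Multiplication by a fixed positive path preserves convex sets. We may therefore take $\zeta_0=0$ and replace $S$ by $X(Z,\beta)$, where

$$X(\zeta,b)=\exp\big(s(\zeta t+b)\big).$$

Fix $\varepsilon\in(0,1)$. Take $\mathcal E$ from Lemma 1 and $T$ from Lemma 2, and set

$$R=T/\varepsilon,\qquad c=\tfrac12+\varepsilon,\qquad w=(scL)^{-1/2}.$$

All $O(\cdot)$ and $o(\cdot)$ terms refer to $L\to\infty$, with bounds that depend only on $s$ and $\varepsilon$.

For a continuous $b$ vanishing at the endpoints, define $\xi(b)\in\mathcal E$ by $\langle\xi(b),k\rangle=\langle b,k\rangle$ for all $k\in\mathcal E$. On $H$ this is the orthogonal projection, and $\xi(\beta)$ is a standard Gaussian vector in $\mathcal E$.

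*Step 1: The planes.* Fix $a\in\mathcal E$ with $0<\|a\|\le L$. Put $n=a/\|a\|$ and $\theta=\|a\|/L\le1$, and let $k$ be given by Lemma 1. Define

$$M_{u,y}=1+s\big(wu(t+k)+yn/L\big).$$

This is affine in $(u,y)$. So, for every $b$, the set

$$F_b=\{(u,y):X(0,b)M_{u,y}\in A\}$$

is convex.

We only need $|u|\le T$ and $|y|\le R+T+T^2/2$. In this range $M_{u,y}>0$ for large $L$. Put

$$\zeta(u)=s^{-1}\ln(1+swu),\qquad m=s^{-1}\ln M_{u,y}-\zeta(u)\,t.$$

Then $m\in H\cap C^2$, and

$$X(0,b)M_{u,y}=X(\zeta(u),b+m). \tag{14}$$

Since $\mathcal E$ is finite-dimensional, $n$ and $k$ are uniformly bounded in $C^2$. Expanding both logarithms to second order and using $sw^2=1/(cL)$ gives

$$m=m_0+m_1,\qquad m_0=wuk+\frac{y}{L}\,n+\frac{u^2}{2cL}\big(t-(t+k)^2\big),\qquad\|m_1\|_{C^2}=O(L^{-3/2}).$$

Here $m_0\in\mathcal E$ and $\|m_0\|=O(L^{-1/2})$. Choose $\rho=O(L^{-1/2})$, independent of $a$, $u$ and $y$, such that $\|m\|\le\rho$. We take $L$ large enough that $\rho<1$.

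*Step 2: The change of measure.* For $j\in\{-1,0,1\}$, define

$$\Gamma_a^{j}=\{b:\ \|\xi(b)-a\|\le1+j\rho,\ \ \|b\|_\infty\le L+j\rho\}.$$

If $b\in\Gamma_a^0$, then $b+m\in\Gamma_a^1$. If $b+m\in\Gamma_a^{-1}$, then $b\in\Gamma_a^0$.

For $b\in\Gamma_a^0$, both $\langle\xi(b)-a,m_0\rangle$ and $\langle b,m_1\rangle$ are $O(L^{-1/2})$. Since $\langle a,k\rangle=0$, it follows that

$$\langle b,m\rangle=\theta y+\frac{\theta u^2}{2c}\langle n,\,t-(t+k)^2\rangle+O(L^{-1/2}). \tag{15}$$

By Lemma 1, this is at most $\theta(y+u^2/2)+o(1)$. When $u=0$, it equals $\theta y+o(1)$.

Define

$$\begin{aligned}
J(u,y)&=P\big(\beta\in\Gamma_a^0,\ (u,y)\notin F_\beta\big),\\
p_a^+(\zeta)&=P\big(\beta\in\Gamma_a^{1},\ X(\zeta,\beta)\notin A\big),\\
p_a^-&=P\big(\beta\in\Gamma_a^{-1},\ X(0,\beta)\notin A\big).
\end{aligned}$$

Apply (13) to the event defining $p_a^+(\zeta(u))$, and then, with $u=0$, to the event defining $p_a^-$. Using (14), (15) and the two inclusions above, we obtain

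$$J(u,x-\tfrac{u^2}2)\le(1+o(1))\,e^{\theta x}p_a^+(\zeta(u)),\qquad J(0,x)\ge(1-o(1))\,e^{\theta x}p_a^-. \tag{16}$$

*Step 3: The planar inequality.* Apply Lemma 2 to $F_\beta$ and take expectations on the event $\{\beta\in\Gamma_a^0\}$. By (16),

$$\int_0^{R+T}e^{(\theta-1)x}dx\int_{-T}^Tp_a^+(\zeta(u))\,du\ge(1-o(1))(1-\varepsilon)^2\sqrt{2\pi}\;p_a^-\int_0^Re^{(\theta-1)x}dx.$$

Because $\theta\le1$, the integral over $[0,R]$ is at least $R/(R+T)=1/(1+\varepsilon)$ times the integral over $[0,R+T]$. Hence

$$\int_{-T}^Tp_a^+(\zeta(u))\,du\ge(1-o(1))\frac{(1-\varepsilon)^2}{1+\varepsilon}\sqrt{2\pi}\;p_a^-. \tag{17}$$

This inequality no longer involves $k$, so no measurable choice of $k$ is needed.

*Step 4: Averaging.* Integrate (17) over $\{a\in\mathcal E:\|a\|\le L\}$, with Lebesgue measure normalized so that the unit ball has volume one. By Fubini's theorem,

$$\int p_a^+(\zeta)\,da\le(1+\rho)^{\dim\mathcal E}p(\zeta),\qquad\int p_a^-\,da\ge(1-\rho)^{\dim\mathcal E}\big(p(0)-e_L\big),$$

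where

$$e_L=P(\|\xi(\beta)\|>L-1)+P(\|\beta\|_\infty>L-1)\le e^{-(1-o(1))L^2/2}.$$

The last bound uses the Gaussian tail in a fixed dimension and the bridge estimate $P(\|\beta\|_\infty>x)\le2e^{-2x^2}$.

On $[-T,T]$ we have $\zeta'(u)=(1+o(1))w$ and $|\zeta(u)|\le2Tw$. Changing variables gives

$$\int_{|\zeta|\le2Tw}p(\zeta)\,d\zeta\ge(1-o(1))\frac{(1-\varepsilon)^2}{1+\varepsilon}\sqrt{\frac{4\pi}{(1+2\varepsilon)sL}}\;\big(p(0)-e_L\big)^+.$$

Finally, use this bound with $(1+\varepsilon)L$ in place of $L$. For large $L$ we have $e_{(1+\varepsilon)L}\le e^{-L^2/2}$. The factors involving $\varepsilon$ tend to one as $\varepsilon\to0$, so (9) follows after renaming $\varepsilon$. *Q.E.D.*

## B Results for Fixed Budgets

### B.1 Proof of Proposition 1

Let $h=\delta/(X^*-q)\in(0,1)$. Write $S_{1/2}=N\sqrt{S_1}$, where $N=\sqrt{S_0}\,e^{s\beta_{1/2}}$. Under both measures, $N$ has the same law and is independent of $S_1$. By (2) and the strict form of Jensen's inequality, we can choose $b$ with

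$$E^Q[S_{1/2}\mid S_1<X^*]<b<\sqrt q\,EN.$$

For $\varepsilon\ge0$, consider the convex hedge

$$G_\varepsilon=h\big(X^*+\varepsilon(S_{1/2}-b)-S_1\big)^+.$$

At $\varepsilon=0$ this is the ABRW hedge. The derivative of $E^QG_\varepsilon$ there is

$$hE^Q\big[(S_{1/2}-b)\mathbf 1\{S_1<X^*\}\big]<0.$$

So a small positive $\varepsilon$ lowers the cost. It remains to check (1).

Put $\varepsilon'=h\varepsilon/(1-h)$. Since $q+\delta=(1-h)q+hX^*$, the event $S_1+G_\varepsilon<q+\delta$ implies

$$S_1+\varepsilon'N\sqrt{S_1}<q+\varepsilon'b.$$

This says that $S_1<x$, where $x=x(\varepsilon',N)$ is the positive root of $x+\varepsilon'N\sqrt x=q+\varepsilon'b$.

The ratio $(x-q)/\varepsilon'=b-N\sqrt x$ converges to $b-N\sqrt q$. For $\varepsilon'\le1$ it is bounded in absolute value by $b+N\sqrt{q+b}$. Since $f$ is bounded and continuous, dominated convergence gives

$$P(S_1<x)=\alpha+\varepsilon'f(q)\,(b-\sqrt q\,EN)+o(\varepsilon').$$

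This is below $\alpha$ for small $\varepsilon>0$. *Q.E.D.*

### B.2 Proof of Proposition 2

We use a known consequence of Ehrhard's (1983) inequality. A real convex function of a Gaussian vector has the law of $\psi(Y)$, where $Y$ is standard normal and $\psi:\mathbb R\to\mathbb R$ is convex and nondecreasing. See Fernández-Unzueta, Melbourne and Palafox-Castillo (2025, Lemma 3.1 and Section 4.2).

The hedged value $V=S_1+g(S)$ is convex and nondecreasing in $S$, and each $S_t$ is convex in $B$. Hence $V$ is convex in $B$. By monotonicity it is locally bounded in the supremum norm, so it is continuous.

Apply the quoted result under $Q$ to piecewise linear interpolations of $B$. The resulting variables converge almost surely to $V$, so their quantile functions converge at every continuity point of the limit. Convexity passes to the limit. Thus $V$ has the $Q$-law of $\psi(Y)$, with $\psi$ convex and nondecreasing.

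Take $Y=Z+\lambda$. Then $S_1=\psi_0(Y)$, where $\psi_0(y)=S_0e^{r\tau-s^2/2+sy}$. Since $V\ge S_1$, we have $\psi\ge\psi_0$.

The density $dQ/dP$ is nonincreasing in $Z$. By (1) and the Neyman–Pearson lemma,

$$Q(V<q+\delta)\le Q(Z<z)=\Phi(z+\lambda).$$

As $\psi$ is continuous, this gives $\psi(z+\lambda)\ge q+\delta$.

The definitions of $d$ and $\Delta$ say that

$$E^Q[Y\mid Y<d]=z+\lambda,\qquad E^Q[\psi_0(Y)\mid Y<d]=q+\Delta.$$

Jensen's inequality now yields

$$E^QG=E^Q[\psi(Y)-\psi_0(Y)]\ge\Phi(d)\,E^Q[\psi(Y)-\psi_0(Y)\mid Y<d]\ge\Phi(d)(\delta-\Delta),$$

which is (12).

Finally, $\psi_0$ is strictly convex and $\psi_0(z+\lambda)=q$, so $\Delta>0$. The map $X\mapsto E^Q[S_1\mid S_1<X]$ is increasing. Comparison with (2) therefore gives $\psi_0(d)>X^*$, that is, $\Phi(d)>Q(S_1<X^*)$. The last claim follows from (3) and (12). *Q.E.D.*
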